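# On the Bad Starting Points of the Hit and Run Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hit and run process for a density $f$ on $R^k$, $k\ge 2$, is known to converge from all starting points outside a Lebesgue-null set. Which null sets occur? For positive densities, they are exactly the $G_\delta$ sets on which every probability has singular projections onto almost all hyperplanes. A Borel set of σ-finite $(k-1)$-dimensional measure can consist entirely of bad starting points if and only if it is purely unrectifiable. If $f\log^+ f$ is integrable, the good starting points form a connected set. If the logarithm is replaced by any non-decreasing function of smaller order, they can form a totally disconnected set.

## 1. Introduction

This paper is about the exceptional set in the convergence theorem for hit and run. The setting is as follows.

(1) $k\ge2$, $f$ is a Borel probability density on $R^k$, and $\phi(dx)=f(x)\,dx$.

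From $x$, the process draws a line through $x$ with uniformly distributed direction. If the integral of $f$ along that line is positive and finite, the next point is sampled from the line, with density proportional to $f$. If not, the process holds. Let $Q$ be the resulting kernel. Call $x$ "good" if $Q_x^n\to\phi$ in variation, and "bad" otherwise. Write $B(f)$ for the set of bad points.

Diaconis and Freedman (1998) show that $B(f)$ has Lebesgue measure 0, and give an example with one bad point. We ask which sets can be $B(f)$.

For a unit vector $v$, let $\pi_v$ be orthogonal projection onto the hyperplane $v^\perp$. Say that a probability $\nu$ on $R^k$ is "transparent" if, for almost all $v$, its image $\pi_v\nu$ is singular with respect to Lebesgue measure on $v^\perp$. A Borel set is transparent if every probability carried by it is transparent. A density is "positive" if it is positive almost everywhere. A $G_\delta$ is a countable intersection of open sets.

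**Theorem 1.** Let $E\subset R^k$. There is a positive density $f$ with $B(f)=E$ if and only if $E$ is a transparent $G_\delta$. If $E$ is also closed, $f$ can be chosen infinitely differentiable off $E$.

Let $\mathcal H$ be $(k-1)$-dimensional Hausdorff measure. A set is "purely unrectifiable" if it meets each $C^1$ hypersurface in an $\mathcal H$-null set.

**Theorem 2.** For every density $f$, positive or not, $B(f)$ is purely unrectifiable. Conversely, a purely unrectifiable Borel set of σ-finite $\mathcal H$-measure is included in $B(f)$ for some positive density $f$.

For instance, the four-corner Cantor set in the plane, which has positive finite length, is the bad set of a density. A line segment is never included in a bad set. Even so, bad sets can be large enough to meet every non-constant path. Finite entropy is the exact growth condition that rules this out.

**Theorem 3.**

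(a) If $f$ is any density with $\int f\log^+f<\infty$, then $\mathcal H(B(f))=0$, and the good points form a connected set.

(b) Let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\Psi(t)/\log t\to0$ as $t\to\infty$. There is a positive density $f$ with $\int f\,\Psi(f)<\infty$ such that every connected set with more than one point contains a bad point.

The idea behind Theorem 1 is this. By Fubini's theorem, $f$ can have an infinite integral only on a null set of lines. We show that, as far as the process can tell, there is no other constraint: given any null set of lines, one density has infinite integral on almost all of those lines through *every* point (Proposition 2).

Sections 2 and 3 are preparatory, and the three theorems are proved in sections 4–6. Section 7 treats densities in $L^p$. It also shows that transparent sets can be recognized using smooth densities alone, so the results do not depend on the convention about infinite integrals. Earlier work is discussed in section 8.

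## 2. Some preliminaries on lines

Unless otherwise stated, $g$ and $h$ are non-negative, integrable Borel functions on $R^k$. We write $\gamma(x)=e^{-\pi|x|^2}$ for a fixed normal density, and "smooth" means infinitely differentiable.

Let $\lambda$ be the uniform probability on the unit sphere. A directed line is a pair $(v,\xi)$ with $|v|=1$ and $\xi\in v^\perp$. The space $\mathcal L$ of directed lines is a manifold, with the measure $m=\lambda(dv)\,d\xi$. A "null set of lines" is a Borel set of $m$-measure 0.

Let $\lambda_x$ be the distribution of the random line through $x$, that is, of $(v,\pi_vx)$ when $v$ has distribution $\lambda$. For a probability $\nu$, put
$$\lambda_\nu=\int\lambda_x\,\nu(dx)=\lambda(dv)\,(\pi_v\nu)(d\xi).$$

Let $Mg(v,\xi)=\int g(\xi+tv)\,dt$. By Fubini's theorem and polar coordinates,
$$\int Mg\,dm=\int g,\qquad \int Mg\,d\lambda_x=Ug(x),\quad\text{where}\quad Ug(x)=c_k\int\frac{g(y)\,dy}{|x-y|^{k-1}}\tag{2}$$
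and $c_k$ is a positive constant. In particular, $\{Mg=\infty\}$ is a null set of lines. The set of "traps" for $g$ is
$$T(g)=\{x:\lambda_x\{Mg=\infty\}=1\}.$$

The following facts are immediate from (2).

- Changing a function on a Lebesgue-null set alters neither its traps nor, if it is a density, its kernel $Q$. So we may always take functions to be finite.
- $T(g)$ is Lebesgue-null, because $Ug$ is locally integrable.
- If $g$ is bounded near $x$, then $Ug(x)<\infty$, so $x\notin T(g)$. Likewise, $T(g+\gamma)=T(g)$.
- Being a trap is a local property: if $g=h$ near $x$, then $x\in T(g)$ iff $x\in T(h)$.

We need one result about the process, from Diaconis and Freedman (1998, Corollaries 2 and 6). If $\lambda_x\{0<Mf<\infty\}>0$, then $x$ is good. Otherwise the process never leaves $x$, so $x$ is bad. Since $Uf>0$, we have $\lambda_x\{Mf>0\}>0$ for all $x$. Therefore
$$B(f)\subset\{x:\lambda_x\{Mf=\infty\}>0\}\subset\{Uf=\infty\},\tag{3}$$
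and
$$B(f)=T(f)\quad\text{if $f$ is positive.}\tag{4}$$

To measure how far $x$ is from being a trap, let
$$u_b(g,x)=\int\Big(1-\frac{Mg}{b}\Big)^+d\lambda_x,\qquad b>0.$$
This decreases as $g$ increases, and $g_j\uparrow g$ implies $u_b(g_j,x)\downarrow u_b(g,x)$. By (2),
$$|u_b(g,x)-u_b(h,x)|\le U|g-h|(x)/b.\tag{5}$$
As $b\uparrow\infty$, $u_b(g,x)$ increases to $\lambda_x\{Mg<\infty\}$. Thus
$$x\in T(g)\iff u_b(g,x)=0\text{ for all }b\iff u_n(g,x)\to0\text{ as }n\to\infty.\tag{6}$$

**Lemma 1.** $u_b(g,\cdot)$ is upper semi-continuous, and $T(g)$ is a $G_\delta$.

Proof. If $g$ is continuous with compact support, then $u_b(g,\cdot)$ is continuous. If $g$ is bounded with compact support, approximate it in $L^{k+1}$ by continuous functions $g_j\ge0$ supported in a fixed ball. By Hölder's inequality, $U|g-g_j|\to0$ uniformly, so $u_b(g,\cdot)$ is continuous by (5). A general $g$ is an increasing limit of bounded functions with compact support, so $u_b(g,\cdot)$ is a decreasing limit of continuous functions. Finally, $T(g)=\bigcap_n\{u_n(g,\cdot)<1/n\}$ by (6). QED

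**Lemma 2.** A probability $\nu$ is transparent iff $\lambda_\nu\perp m$.

Proof. The "if" part is Fubini's theorem. For the converse, let $N$ be the Borel set of $(v,\xi)$ such that
$$n^{k-1}\nu\{x:|\pi_vx-\xi|<1/n\}\to\infty.$$
By the differentiation theorem for measures, the $v$-section of $N$ is Lebesgue-null and carries the singular part of $\pi_v\nu$. So $m(N)=0$, and $\lambda_\nu(N)=1$ if $\nu$ is transparent. QED

The next lemma is a standard form of the minimax theorem. It will convert statements about random starting points into statements about all starting points.

**Lemma 3.** Let $K\subset R^k$ be compact and non-empty, let $\mathcal G$ be a convex set, and let $a$ be real. Suppose $u(g,x)$ is convex in $g\in\mathcal G$, and is bounded and upper semi-continuous in $x\in K$. Suppose that for each probability $\nu$ on $K$ there is a $g$ with $\int u(g,x)\,\nu(dx)<a$. Then there is a $g$ with $u(g,x)<a$ for all $x\in K$.

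Proof. Let $\mathcal C$ consist of the continuous functions on $K$ that dominate $u(g,\cdot)$ for some $g$. This set is convex and non-empty. If the conclusion fails, $\mathcal C$ misses the open convex set $\mathcal O=\{w:\max w<a\}$. By Hahn–Banach, there is a non-zero signed measure $\nu$ with $\int w'\,d\nu\le\int w\,d\nu$ for all $w'\in\mathcal O$ and $w\in\mathcal C$.

Subtracting a non-negative continuous function does not take us out of $\mathcal O$, so $\nu\ge0$. Normalize $\nu$ to be a probability. Then $\int w\,d\nu\ge a$ on $\mathcal C$. Each $u(g,\cdot)$ is a decreasing limit of functions in $\mathcal C$. Hence $\int u(g,x)\,\nu(dx)\ge a$ for all $g$, a contradiction. QED

## 3. More on transparent sets

The null set of lines in Lemma 2 depends on $\nu$. We show next that one null set will do for all the probabilities on a transparent set.

**Proposition 1.** A Borel set $E$ is transparent iff there is a null set of lines $N$ with $\lambda_x(N)=1$ for every $x\in E$.

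We use Choquet's capacitability theorem (Kechris, 1995, Theorem 30.13), in the following form. Let $c$ be a monotone function from the subsets of $R^k$ to $[0,1]$. Suppose

(i) $F_n\uparrow F$ implies $c(F_n)\uparrow c(F)$;

(ii) if $K$ is compact and $c(K)<r$, then $c(O)<r$ for some open $O\supset K$.

Then $c(E)=\sup\{c(K):K\subset E\text{ compact}\}$ for every Borel set $E$.

Proof of Proposition 1. The "if" part follows from Lemma 2. For the converse, fix a probability $m'$ equivalent to $m$, and fix $0<a<1$. A Borel function $\psi:\mathcal L\to[0,1]$ is "admissible" for $F\subset R^k$ if $\int\psi\,d\lambda_x\ge a$ for all $x\in F$. Let $c(F)$ be the infimum of $\int\psi\,dm'$ over admissible $\psi$. Plainly $c$ is monotone.

*Step 1. Condition (i) holds.* Choose $\psi_n$ admissible for $F_n$, with $\int\psi_n\,dm'\le c(F_n)+1/n$. By weak compactness in $L^2(m')$ and Mazur's lemma, there are finite convex combinations $\psi_n'$ of $\psi_n,\psi_{n+1},\dots$ that converge $m'$-almost everywhere. Define $\psi=\limsup\psi'_n$ at every point of $\mathcal L$. Each $\psi'_n$ is admissible for $F_n$, so Fatou's lemma, applied to $1-\psi_n'$, shows that $\psi$ is admissible for $F$. And $\int\psi\,dm'\le\lim c(F_n)$.

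*Step 2. Condition (ii) holds.* Let $\psi$ be admissible for $K$, with $\int\psi\,dm'<r$. For small $\epsilon>0$, there is a lower semi-continuous $\psi'$ with $(1-\epsilon)\psi+\epsilon\le\psi'\le1$ and $\int\psi'\,dm'<r$. The set $\{x:\int\psi'\,d\lambda_x>a\}$ includes $K$, and is open by Fatou's lemma.

*Step 3. If $K\subset E$ is compact, then $c(K)=0$.* Fix $\epsilon>0$. Let $\mathcal G$ consist of the continuous $\psi:\mathcal L\to[0,1]$ with $\int\psi\,dm'<\epsilon$. If $\nu$ is a probability on $K$, then $\lambda_\nu\perp m'$. By regularity and Urysohn's lemma, some $\psi\in\mathcal G$ has $\int\psi\,d\lambda_\nu>a$. Lemma 3, applied to $u(\psi,x)=-\int\psi\,d\lambda_x$, gives a $\psi\in\mathcal G$ admissible for $K$.

By Choquet's theorem, $c(E)=0$, whatever $a$ may be. So we can choose Borel $\psi_n:\mathcal L\to[0,1]$ with $\int\psi_n\,dm'\le2^{-n}$ and $\int\psi_n\,d\lambda_x\ge1-2^{-n}$ for all $x\in E$. The set $N=\{\psi_n\to1\}$ has the required properties. QED

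## 4. Proof of Theorem 1

We begin with the main estimate. For $A\subset\mathcal L$, let $A^\epsilon$ consist of all $(v,\xi')$ such that $|\xi'-\xi|\le\epsilon$ for some $(v,\xi)\in A$.

**Lemma 4.** There is a constant $C$, depending only on $k$, with the following property. Let $A\subset\mathcal L$ be compact, let $K\subset R^k$ be compact and non-empty, and let $b,\epsilon>0$. Then there is a smooth density $g\le C\epsilon^{-k}$, supported within $3\epsilon$ of $K$, such that
$$\lambda_x\big(A\cap\{Mg\le b\}\big)\le C\,b\,m(A^\epsilon)\quad\text{for all }x\in K.$$

Proof. Fix a smooth density $\rho$, supported in $\{|x|\le3\}$ and positive on $\{|x|\le2\}$. Let $\rho_\epsilon(x)=\epsilon^{-k}\rho(x/\epsilon)$. Let $\mathcal G$ consist of the convolutions $\nu*\rho_\epsilon$, where $\nu$ runs through the probabilities on $K$. This is a convex set, whose members have the required smoothness, size and support. If $m(A^\epsilon)=0$, the directions of the lines in $A$ form a $\lambda$-null set, and any member will do. So suppose $m(A^\epsilon)>0$.

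Let $g=\nu*\rho_\epsilon$. Fix $v$, and partition $v^\perp$ into cubes $J$ of diameter $\epsilon$ and volume $|J|$. If a line passes within $\epsilon$ of $y$, the integral of $\rho_\epsilon(\cdot-y)$ along it is at least a constant times $\epsilon^{1-k}$. So there is a $c>0$, depending only on $k$, with
$$Mg(v,\xi)\ge c\,(\pi_v\nu)(J)/|J|\quad\text{for }\xi\in J.$$
Suppose $J$ meets the $v$-section of $A\cap\{Mg<2b\}$. Then $J$ lies in the $v$-section of $A^\epsilon$, and $(\pi_v\nu)(J)\le2b|J|/c$. Sum over these $J$ and integrate over $v$:
$$\lambda_\nu\big(A\cap\{Mg<2b\}\big)\le 2b\,m(A^\epsilon)/c.\tag{7}$$

For $g\in\mathcal G$, put
$$u(g,x)=\int_A\Big(2-\frac{Mg}{b}\Big)^+d\lambda_x .$$
This is convex in $g$. It is upper semi-continuous in $x$, because $A$ is closed and $Mg$ is continuous. By (7), $\int u(\nu*\rho_\epsilon,x)\,\nu(dx)\le4b\,m(A^\epsilon)/c$ for every $\nu$. Lemma 3 now gives a single $g\in\mathcal G$ with $u(g,x)<5b\,m(A^\epsilon)/c$ for all $x\in K$. Finally, $u(g,x)\ge\lambda_x(A\cap\{Mg\le b\})$. QED

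**Proposition 2.** Let $N$ be a null set of lines. Let $F$ be a non-empty closed set, possibly all of $R^k$. There is a density $g$, smooth off $F$, such that
$$\lambda_x\big(N\cap\{Mg<\infty\}\big)=0\quad\text{for every }x\in F.$$
It has the form $\sum_{j\ge1}2^{-j}g_j$, where the $g_j$ are smooth densities with compact support.

Proof. There is a sequence of compact subsets of $\mathcal L$, with summable measures, that covers each point of $N$ infinitely often. Drop finitely many terms and take unions over consecutive finite blocks. This gives compact sets $A_j$ with $m(A_j)<8^{-j}$, such that each line in $N$ belongs to infinitely many $A_j$.

Choose $\epsilon_j<1/j$ with $m(A_j^{\epsilon_j})<8^{-j}$, and choose non-empty compact sets $K_j\uparrow F$. Lemma 4, with $b=4^j$, gives $g_j$ such that
$$\lambda_x\big(A_j\cap\{Mg_j\le4^j\}\big)\le C2^{-j}\quad\text{for }x\in K_j.$$
Let $g=\sum2^{-j}g_j$. The sum is locally finite off $F$, so $g$ is smooth there. Fix $x\in F$. By the Borel–Cantelli lemma, on $\lambda_x$-almost every line in $N$ we have $Mg\ge2^{-j}Mg_j>2^j$ for infinitely many $j$. QED

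Proposition 2 may create more traps than are wanted. The next two results remove the surplus.

**Lemma 5.** Given $g$ and a positive integer $n$, there is an $h\le g$ that is bounded near each point of $T(g)$, and has $u_n(h,x)<2/n$ for all $x\in T(g)$.

Proof. The set $O=\{u_n(g,\cdot)<1/n\}$ is open and includes $T(g)$. Choose compact sets $\emptyset=K_0,K_1,\dots$ with union $O$, each in the interior of the next. Choose constants $0<t_0\le t_1\le\cdots$ so large that

(a) $u_n(g\wedge t_i,\cdot)<1/n$ on $K_{i+1}$, for $i\ge0$;

(b) $Ur_i\le2^{-i}$ off $K_{i+1}$, for $i\ge1$, where $r_i=(g-t_i)^+1_{K_i\setminus K_{i-1}}$.

Condition (a) can be met because the open sets $\{u_n(g\wedge t,\cdot)<1/n\}$ increase to $O$ as $t\uparrow\infty$. Condition (b) can be met because $K_i$ is at positive distance from the complement of $K_{i+1}$, and $\int(g-t)^+\to0$.

Let $h=g-\sum r_i$. Then $h\le t_i$ on $K_i$, so $h$ is locally bounded on $O$. For each $i\ge1$,
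$$h+\sum_{l\le i-2}r_l\ge g\wedge t_{i-1}\quad\text{everywhere.}$$
If $x\in K_i\setminus K_{i-1}$, then (5), (a) and (b) give
$$u_n(h,x)\le u_n(g\wedge t_{i-1},x)+\frac1n\sum_{l\le i-2}Ur_l(x)<\frac2n.\qquad\text{QED}$$

**Proposition 3.** If $E\subset T(g)$ is a $G_\delta$, then $E=T(h)$ for some $h\le g$.

Proof. Let $G_n$ be open sets decreasing to $E$. Let $d_n(y)$ be the distance from $y$ to the complement of $G_n$, truncated at 1. On $G_n$, the measure $g(y)d_n(y)^{1-k}dy$ is locally finite, hence outer regular. It assigns mass 0 to $T(g)\cap G_n$. So there is an open $V_n$ with $T(g)\cap G_n\subset V_n\subset G_n$ and
$$U(g1_{V_n})\le2^{-n}\quad\text{off }G_n.\tag{8}$$
By locality, $T(g)\cap G_n\subset T(g1_{V_n})$. Apply Lemma 5 to $g1_{V_n}$ and $n$, and call the result $h_n$. Let $h=\sup_nh_n$. Then $h\le g$, so $T(h)\subset T(g)$.

If $x\in E$, then $u_n(h,x)<2/n$ for all $n$, and $x\in T(h)$ by (6).

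If $x\in T(g)\setminus E$, then $x\in G_n$ for only finitely many $n$. For those $n$, $h_n$ is bounded near $x$, so $Uh_n(x)<\infty$. For the other $n$, $Uh_n(x)\le2^{-n}$ by (8). Hence $Uh(x)<\infty$, and $x\notin T(h)$. QED

We can now prove Theorem 1. If $f$ is positive, then $B(f)=T(f)$ by (4). This set is a $G_\delta$ by Lemma 1. It is transparent by Proposition 1, with $N=\{Mf=\infty\}$.

Conversely, let $E$ be a transparent $G_\delta$. If $E$ is empty, take $f=\gamma$. Otherwise, get $N$ from Proposition 1, and get $g$ from Proposition 2 with $F$ the closure of $E$. Then $E\subset T(g)$. Proposition 3 gives $h$ with $T(h)=E$. If $E$ is closed, we can take $h=g$, which is smooth off $E$. Let $f$ be proportional to $h+\gamma$. Then $B(f)=T(h)=E$. QED

There is a similar result for random starting points.

**Corollary 1.** Let $\nu$ be a probability on $R^k$. Then $\nu Q^n\to\phi$ in variation for every positive density iff there is no Borel set $F$ with $\nu(F)>0$ and $\nu(\,\cdot\mid F)$ transparent.

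Proof. The process holds forever at a bad point, and $\phi(B(f))=0$. So the variation distance from $\nu Q^n$ to $\phi$ tends to $\nu(B(f))$. If this is positive, $F=B(f)$ has the stated properties.

Conversely, suppose there is such an $F$. By Lemma 2, there is a null set of lines $N$ with $\lambda_x(N)=1$ for $\nu$-almost all $x\in F$. By Proposition 2, some density $g$ has all these $x$ as traps. Take $f=(g+\gamma)/2$. QED

**Remark.** Suppose $f$ is not positive. Then $B(f)$ still agrees with $T(f)$ on any open set where $f>0$ almost everywhere, so that part of $B(f)$ is a transparent $G_\delta$. Elsewhere, a point can be bad because some lines through it have infinite integral and the rest have integral 0. Theorems 2 and 3(a) cover these points too, but we do not have an exact description of the sets they form.

## 5. Proof of Theorem 2

Let $f$ be any density, and $N=\{Mf=\infty\}$. By Fubini's theorem, each $v$-section $N_v$ is Lebesgue-null. Let $\Sigma$ be a $C^1$ hypersurface. Near a point where $v$ is not tangent to $\Sigma$, the projection $\pi_v:\Sigma\to v^\perp$ is a diffeomorphism. Hence, for each $v$,
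$$\mathcal H\{x\in\Sigma: v\text{ is not tangent at }x\text{ and }\pi_vx\in N_v\}=0.$$
For each $x$, the tangent directions are $\lambda$-null. By Fubini's theorem again, $\lambda_x(N)=0$ for $\mathcal H$-almost all $x\in\Sigma$. These $x$ are good, by (3).

For the converse, we use the Besicovitch–Federer theorem (Mattila, 1995, Theorem 18.1). If a Borel set is purely unrectifiable and has finite $\mathcal H$-measure, its projection onto $v^\perp$ is Lebesgue-null for almost all $v$. By taking countable unions, the same holds for a purely unrectifiable Borel set $E$ of σ-finite measure. So $E$ is transparent. Propositions 1 and 2 give a density $g$ with $E\subset T(g)$, and we take $f=(g+\gamma)/2$. QED

## 6. Proof of Theorem 3

### Finite entropy

Suppose $\int f\log^+f<\infty$, but $\mathcal H\{Uf=\infty\}>0$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), the Borel set $\{Uf=\infty\}$ carries a finite non-zero measure $\nu$ that assigns mass at most $r^{k-1}$ to every ball of radius $r$. For $n\ge0$, let
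$$w_n(y)=2^{n(k-1)}\,\nu\{x:|x-y|\le2^{-n}\}.$$
Then $w_n\le1$ and $\int w_n=O(2^{-n})$. Therefore
$$\int fw_n\le O(2^{-n/2})+\int_{\{f>2^{n/2}\}}f,$$
which is summable in $n$ by the entropy condition. But $\int|x-y|^{1-k}\nu(dx)$ is at most a constant times $1+\sum_nw_n(y)$. So $\int Uf\,d\nu<\infty$, a contradiction. By (3), $\mathcal H(B(f))=0$.

Let $x$ be good. Radial projection from $x$ is locally Lipschitz off $x$, so almost every ray from $x$ misses $B(f)$. Thus almost every point of $R^k$ is joined to $x$ by a segment of good points. Any two good points are therefore joined by two such segments. This proves (a).

### The zigzag construction

For (b), we work first in the plane. The object is to build closed paths that consist of traps. Write $|\sigma|$ for the length of a segment $\sigma$.

**Lemma 6.** Let $0<\delta<1/2$ and $q=\lceil2/\delta\rceil$. Let $n\ge4/\delta$ be an integer, and $\epsilon=(2q)^{-n-1}$. Given a segment $\sigma$, there is a polygonal path $\Gamma$ with the same endpoints, lying within distance $|\sigma|$ of $\sigma$, and there is a compact $A\subset\mathcal L$, such that
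$$\lambda_x(A)\ge1-\delta\ \text{ for all }x\in\Gamma,\qquad m(A^\epsilon)\le\frac{10q^2|\sigma|+2}{n}.$$

Proof. Let $\alpha=(1-\delta)\pi/n$. Then $\alpha\le\delta\pi/4$ and $(n+1)\alpha\le\pi-3\delta\pi/4$.

We construct generations $0,1,\dots,n$ of directed segments, each generation forming a path. A segment in generation $j$ has a "label," which is a real interval $[s,t]$ of length $j\alpha$. The direction of the segment, measured as an angle from $\sigma$, is either $s$ or $t$. Generation 0 is $\sigma$, with label $[0,0]$.

Let $\tau$ be in generation $j<n$, with label $[s,t]$. Cut $\tau$ into $q$ equal pieces. Replace each piece by a segment with direction $s-\alpha$, followed by a segment with direction $t+\alpha$. This is possible because the two directions differ by $(j+2)\alpha<\pi$, and the direction of $\tau$ lies strictly between them. Label the new segments $[s-\alpha,t]$ and $[s,t+\alpha]$ respectively. The $2q$ new segments are the "children" of $\tau$. Let $\Gamma$ be generation $n$.

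*Step 1. All descendants of $\tau$ lie within $\alpha|\tau|$ of $\tau$.* A piece of length $\ell$ and its two replacements form a triangle, with base angles $\alpha$ and $(j+1)\alpha$. The new sides have lengths
$$\ell\,\frac{\sin\alpha}{\sin(j+2)\alpha}\quad\text{and}\quad\ell\,\frac{\sin(j+1)\alpha}{\sin(j+2)\alpha}.$$
If $(j+2)\alpha\le\pi/2$, both are at most $\ell$. If not, $\sin(j+2)\alpha\ge\delta$. Either way, both are at most $\ell/\delta$.

The apex is within $\alpha\ell/\delta$ of the base segment. Indeed, if $(j+1)\alpha\le\pi/2$, the distance is the height, which is $\sin\alpha$ times the second length. Otherwise, the distance is the first length.

Now $\ell\le\delta|\tau|/2$. So each child has length at most $|\tau|/2$, and lies within $\alpha|\tau|/2$ of $\tau$. Summing a geometric series proves the claim. Since $\alpha<1$, it follows that $\Gamma$ lies within $|\sigma|$ of $\sigma$.

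*Step 2. Each generation has total length at most $q^2|\sigma|$.* Fix a real $\theta$, and let $e$ be the unit vector with direction $\theta$. Call a segment "aligned" if every point of its label is within $\pi/2-\delta\pi/4$ of $\theta$. The parent of an aligned segment is aligned.

Regard segments as vectors. The children of $\tau$ add up to $\tau$. If $\tau$ is aligned, all its children have non-negative inner product with $e$. So the sum of $\tau\cdot e$ over the aligned segments does not increase from one generation to the next, and is at most $|\sigma|$. For aligned $\tau$,
$$\tau\cdot e\ge|\tau|\sin(\delta\pi/4)\ge|\tau|/q.$$
The aligned segments in a generation therefore have total length at most $q|\sigma|$.

Each label contains 0 and has length at most $(1-\delta)\pi$. So its midpoint is in $[-\pi/2,\pi/2]$, and the segment is aligned whenever $\theta$ is within $\delta\pi/4$ of that midpoint. Thus $q$ values of $\theta$ account for all segments.

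*Step 3. The set $A$.* Let $A_\tau$ consist of the lines, with either orientation, that make an angle of at most $\alpha/2$ with $\tau$ and pass within $\alpha|\tau|$ of $\tau$. Let $A$ be the union of the $A_\tau$ over all generations.

The directions in $A_\tau$ have $\lambda$-measure $\alpha/\pi$. Each section of $A_\tau$ is an interval of length at most $3\alpha|\tau|$. There are at most $1/\epsilon$ segments in all. By Step 2,
$$m(A^\epsilon)\le\frac\alpha\pi\sum_\tau\big(3\alpha|\tau|+2\epsilon\big)\le\frac1n\Big(3\alpha(n+1)q^2|\sigma|+2\Big)\le\frac{10q^2|\sigma|+2}{n}.$$

Finally, let $x$ lie on a segment of generation $n$. The directions of that segment and its $n$ ancestors are $n+1$ consecutive multiples of $\alpha$. By Step 1, a line through $x$ belongs to $A$ if it makes an angle of at most $\alpha/2$ with one of them. So $\lambda_x(A)\ge(n+1)\alpha/\pi>1-\delta$. QED

Fix $\Psi$ as in Theorem 3(b), and call $\int g\,(1+\Psi(g))$ the "cost" of $g$. A "loop" is a continuous map from the circle to the plane. With the uniform distance, the loops form a complete separable metric space.

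**Lemma 7.** Let $p$ be a loop, $b>0$, and $0<\eta<1$. There is a loop $p'$ within $\eta$ of $p$, and a function $g$ of cost less than $\eta$, such that $u_b(g,x)<\eta$ for all $x$ on $p'$.

Proof. Approximate $p$ to within $\eta/2$ by a piecewise linear loop whose sides have positive lengths less than $\eta/4$. Apply Lemma 6 to each side, with $\delta=\eta/3$ and the same large $n$. Run through each new path in the time allotted to the side it replaces. This gives a loop $p'$ within $\eta$ of $p$.

Let $A$ be the union of the corresponding sets of lines. Then $\lambda_x(A)\ge1-\delta$ on $p'$, and $m(A^\epsilon)\le C_1/n$, where $C_1$ does not depend on $n$. Put $c=\delta/(CC_1)$. Use Lemma 4, with the range of $p'$ for $K$ and $cn$ for $b$. We get a density $g_0$ with
$$g_0\le C(2q)^{2n+2},\qquad\lambda_x\{Mg_0\le cn\}\le2\delta\quad\text{for all $x$ on }p'.$$
Let $g=b\,g_0/(cn)$. Then $u_b(g,x)\le2\delta<\eta$ on $p'$. For $n\ge b/c$, the cost of $g$ is at most
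$$\frac b{cn}\Big[1+\Psi\big(C(2q)^{2n+2}\big)\Big].$$
This tends to 0 as $n\to\infty$, because $\Psi(t)=o(\log t)$. QED

### Completing the argument

Let $W_j$ consist of the loops $p$ for which there is a $g$ of cost less than $2^{-j}$ with $u_j(g,\cdot)<2^{-j}$ on $p$. By Lemma 1, $W_j$ is open. By Lemma 7, it is dense. By Baire's theorem, there is a dense sequence of loops $p_1,p_2,\dots$ lying in every $W_j$. Let $g_{ij}$ be a function that shows $p_i\in W_j$, and put
$$g=\sup\{g_{ij}:i\ge1,\ j\ge i+2\}.$$
The costs of these $g_{ij}$ add up to at most $1/2$. In particular, their sum is finite almost everywhere, so the supremum is attained almost everywhere. Thus $g$ has cost at most $1/2$. By (6), every point of every $p_i$ is in $T(g)$.

Suppose a connected planar set contains two points $x\ne y$. Some $p_i$ is so close to the circle with center $x$ and radius $|x-y|/2$ that it has winding number 1 about $x$ and 0 about $y$. The connected set must meet that loop, so it meets $T(g)$.

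Now let $k\ge2$ be general. For $i=2,\dots,k$, put
$$h_i(x)=g(x_1,x_i)\prod_{l\ne1,i}e^{-\pi x_l^2}.$$
We claim that $(x_1,x_i)\in T(g)$ implies $x\in T(h_i)$. A random line through $x$ projects to a line through $(x_1,x_i)$ with uniformly distributed direction. By locality, $g$ almost surely has infinite integral over a bounded part of the projected line. On the corresponding part of the original line, the product of exponentials is bounded away from 0. This proves the claim.

Let $h=k^{-1}\max_ih_i$. Then $\int h<1$ and $\int h\Psi(h)<\infty$. Choose $c\in(0,1]$ so that $f=\max(h,c\gamma)$ has integral 1. This is a positive density with $\int f\Psi(f)<\infty$, and $B(f)$ includes each $T(h_i)$.

If $D\subset R^k$ is connected and has more than one point, the same is true of its projection on some $(x_1,x_i)$-plane. That projection meets $T(g)$, so $D$ meets $B(f)$. This completes the proof of Theorem 3. QED

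**Remark.** Take a loop $p_i$ that is close to a circle. Its range is compact and transparent. By Theorem 1, it is exactly the bad set of a positive density which is smooth elsewhere. Yet it projects onto a non-degenerate interval in every direction. So the condition in Theorem 1 cannot be replaced by the simpler one that almost all projections of the set are null.

## 7. Better-behaved densities

If $f\in L^p$ for some $p>k$, then $Uf$ is bounded by Hölder's inequality, and there are no bad points. For $1<p\le k$, the answer involves the Bessel capacity $C_{1,p}$. We need only the following fact (Adams and Hedberg, 1996, Proposition 2.3.7, together with the standard estimates for the Bessel kernel). A set $E$ has $C_{1,p}(E)=0$ iff there is a non-negative $w\in L^p$ with
$$\int_{|y-x|<1}\frac{w(y)\,dy}{|x-y|^{k-1}}=\infty\quad\text{for all }x\in E.\tag{9}$$

**Proposition 4.** Let $1<p\le k$. The bad sets of positive densities in $L^p$ are exactly the $G_\delta$ sets with $C_{1,p}$-capacity 0.

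Proof. Necessity follows from (3), (4) and Lemma 1. Conversely, assume (9). The Hardy–Littlewood maximal function $w^*$ is in $L^p$, so $\gamma w^*$ is in both $L^1$ and $L^p$. For every unit vector $v$ and $t>0$,
$$w^*(x+tv)\ge\text{const.}\;t^{-k}\int_{|y-x|<t}w(y)\,dy.$$
For $x\in E$, the integral of the right side over $0<t<2$ is infinite, by (9) and Fubini's theorem. So $E\subset T(\gamma w^*)$. Use Proposition 3, add $\gamma$, and normalize. QED

The rule that the process holds on lines with infinite integral may look arbitrary. The last result describes compact transparent sets in terms of smooth, positive densities close to the normal, for which that rule is never invoked.

**Proposition 5.** A non-empty compact set $K$ is transparent iff it has the following property. For every $0<\eta<1/2$ and every positive integer $n$, there is a smooth density $g$ with compact support, such that the kernel for $f=(1-\eta)\gamma+\eta g$ satisfies
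$$Q_x^n\{y:|y-x|>\eta\}<\eta\quad\text{for all }x\in K.$$

Proof. Suppose $K$ is transparent. Propositions 1 and 2 give $K\subset T(\sum2^{-j}g_j)$. Let $h_J=\sum_{j\le J}2^{-j}g_j$. We take $g=h_J/(1-2^{-J})$, with $J$ large. Then $f\ge\eta h_J$. Apply (2) to the part of $f$ at distance more than $r$ from $y$. For any $b>0$, this gives
$$Q_y\{z:|z-y|>r\}\le\lambda_y\{Mf\le b\}+\frac{c_kr^{1-k}}{b}\le2u_{2b}(\eta h_J,y)+\frac{c_kr^{1-k}}{b}.$$

Given $r>0$, choose $b$ so that the last term is less than $\eta/(2n)$. The open sets $\{u_{2b}(\eta h_J,\cdot)<\eta/(4n)\}$ increase with $J$ and cover $K$. So there is a $d(r)>0$ with the following property. For all large $J$, from any point within $d(r)$ of $K$, the chance of a step longer than $r$ is less than $\eta/n$.

Let $r_n=\eta/n$, and work backwards by setting $r_{i-1}=\min(r_i,\,d(r_i)/n)$. Then $r_1+\cdots+r_{i-1}\le d(r_i)$ and $r_1+\cdots+r_n\le\eta$. Take $J$ large enough for all $n$ radii, and start from $x\in K$. With probability greater than $1-\eta$, the $i$th step has length at most $r_i$ for every $i\le n$. This proves the property.

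For the converse, take $n=1$. There is a $c>0$ such that, for every $x\in K$ and every line through $x$, the integral of $\gamma/2$ over the part of the line at distance more than 1 from $x$ is at least $c$. The property then gives $\int(c/Mf)\,d\lambda_x<\eta$. Let $A=\{Mf>\eta^{-1/2}\}$. By Markov's inequality and (2),
$$\lambda_x(A)\ge1-\sqrt\eta/c\ \text{ on }K,\qquad m(A)\le\sqrt\eta.$$
Since $\eta$ is arbitrary, $\lambda_\nu\perp m$ for every probability $\nu$ on $K$. Lemma 2 completes the proof. QED

## 8. Literature Review

Smith (1984) and Bélisle, Romeijn and Smith (1993) prove convergence of hit and run on bounded regions, for uniform and for suitable bounded densities respectively. Diaconis and Freedman (1998) allow an arbitrary density. They identify the bad points as those where the process holds forever, and show that these form a null set. We know of no later work describing that set.

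The quantitative theory, as in Lovász and Vempala (2006) and Kook and Vempala (2026), mainly concerns convex bodies and log-concave densities. Such densities are bounded, so they have no bad points. Roberts and Rosenthal (2006) study null sets of bad starting points for Metropolis-within-Gibbs samplers, giving examples and conditions under which there are none.

Fuglede (1957) studies families of curves along which some $L^p$ function has infinite integral. For $p>1$, he relates the family of all curves meeting a set to the infinities of potentials. Proposition 4 is essentially his result, combined with Proposition 3 to get the exact set. Theorem 1 concerns the endpoint $p=1$, where Theorem 2 shows that rectifiability enters. The estimate behind Theorem 3(a) is a version of the exponential integrability of Riesz potentials (compare Adams, 1975); the new part of Theorem 3 is (b).

Several of the tools are borrowed. For compact sets, Proposition 1 is an instance of the lemma of Rainwater (1969). Passing to Borel sets by capacitability is a familiar device in the separation of families of measures, associated with Mokobodzki. Proposition 3 is modeled on the theorem that a polar $G_\delta$ is the set of infinities of a potential; see Deny (1947) and Choquet (1959).

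The zigzag is a form of the "Venetian blind" construction. The closest earlier version is that of Chang and Csörnyei (2019), who also keep track of an interval of directions for each segment. They show, among other things, that a line can be turned around inside a null set if one point is deleted at each moment. By duality between points and lines, their theorem already yields non-constant paths with transparent range. What Lemma 6 adds is the count: a set of lines of measure $O(1/n)$ is obtained using $e^{O(n)}$ segments. This is the rate needed to reach the entropy threshold. The same rate occurs for Besicovitch sets (Keich, 1999) and for projections of random Cantor sets (Peres and Solomyak, 2002).
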